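# Riemannian Accelerated Gradient Descent with μ = 0 Can Converge to a Saddle Point with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Riemannian Accelerated Gradient Descent (RAGD) of Zhang and Sra, from which Feng, Panageas and Wang derive their Accelerated Multiplicative Weights Update. Their saddle avoidance theorem involves a convexity parameter $\mu$, which the user is advised to underestimate. Does the guarantee survive as $\mu\to0$? We give a negative answer.

For every constant step-size $\alpha<1/L$, we construct an $L$-smooth function with a nondegenerate strict saddle on a product of sufficiently many round spheres. Started from rest at a uniformly random point, RAGD with $\mu=0$ and small shrinkage parameters converges to this saddle with positive probability. The probability tends to one with the dimension of the spheres. For small $\mu>0$, runs from the same starting points eventually stay within $O(\sqrt\mu)$ of the saddle, an order that is optimal on flat tori. The examples persist under small changes of the objective and the step-size.

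## 1 Introduction

This paper concerns the non-convex problem
$$\min_{x\in M_1\times\dots\times M_n} f(x),$$
where agent $i$ controls a point of a Riemannian manifold $M_i$. Our main case is a product of round spheres. This is the space obtained from a product of simplices with the Shahshahani metric when its geodesics are continued past the boundary.

Randomly initialized first-order methods usually avoid strict saddles. Under suitable step-size conditions this is known for gradient descent [Lee et al., 2019], Multiplicative Weights Update [Panageas et al., 2019] and the heavy-ball method [O'Neill and Wright, 2019]. Muşat and Boumal [2025; 2026] treat Riemannian gradient descent with a line search or vanishing steps. In Euclidean space, Dixit et al. [2023] prove avoidance for Nesterov's method with momentum tending to one, for almost every step-size and under regularity assumptions. On manifolds, Criscitiello and Boumal [2020] find approximate second-order critical points by a safeguarded and perturbed method that accelerates inside tangent spaces.

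Feng et al. [2022] state an avoidance theorem for the unmodified RAGD of [Zhang and Sra, 2018], on general manifolds and their products. They assume that $f$ is geodesically $\mu$-convex near its local minima, and recommend running the method with a lower estimate of $\mu$. The estimate $\mu=0$ gives Nesterov's schedule for convex functions, so the Euclidean result suggests that this choice should also be safe.

Their argument uses that the iterate $x_t$ and the auxiliary point $v_t$ have a common limit. We show that at $\mu=0$ this can fail. The point $v_t$ keeps travelling across the manifold while $x_t$ converges, and its motion can hold $x_t$ at a saddle.

**Table 1: Comparison with related results**

| | Method | Space | Behavior at strict saddles |
|---|---|---|---|
| Muşat and Boumal | gradient descent | manifolds | avoidance |
| Dixit et al. | Nesterov, momentum $\to1$ | Euclidean | avoidance |
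| Feng et al. | RAGD | manifolds | avoidance, using convergence of $v_t$ |
| This work | RAGD, $\mu=0$ | products of spheres | can converge with probability near 1 |
| This work | RAGD, small $\mu>0$ | products of spheres | can stay within $O(\sqrt\mu)$ forever |

Our contributions are the following. The two constructions require small shrinkage parameters $\beta_t$, and the objective depends on the step-size.

- For every step-size below $1/L$, we construct a saddle on a product of many spheres that captures RAGD from a random start at rest (Theorem 3). Thus the avoidance theorem does not extend to $\mu=0$. For $\mu>0$ it cannot be strengthened to escape by a distance independent of $\mu$.
- On flat tori, the capture radius has the optimal order. On the circle, RAGD with $\mu=0$ does avoid strict saddles (Proposition 5).
- Two dimensions suffice if one allows a non-flat metric, nonzero initial momentum and a small initial parameter $\gamma_0$ (Theorem 7).

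The mechanism is related to overflow oscillations in digital filters [Ebert et al., 1969] and to the confinement of unstable systems by quantized feedback [Delchamps, 1990]. In our main construction the feedback must come from a symmetric Hessian of arbitrarily small norm and the fixed geometry of the sphere. We know of no earlier example of this kind for RAGD.

## 2 Preliminaries

**Exponential and logarithmic map.** All manifolds are smooth, compact and connected, without boundary. We write $\operatorname{Log}_x(v)$ for the set of shortest vectors $W\in T_xM$ with $\operatorname{Exp}_x(W)=v$. It is a single vector off the cut locus, and its graph is closed. It is also a single vector when $x$ is an interior point of a minimizing geodesic ending at $v$.

**Strict saddle point.** A $C^2$ function is *$L$-smooth* if $\|\operatorname{Hess}f\|\le L$ everywhere. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue, and *nondegenerate* if its Hessian is invertible. A function is *Morse* if all its critical points are nondegenerate.

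**Spheres.** Multiplying the metric and $f$ by the same constant changes neither $L$ nor the algorithm. We therefore let $S^d\subset\mathbb R^{d+1}$ have radius $1/\pi$, so that antipodal points are at distance $1$. Fix a pole $o$ and a unit vector $e\perp o$. The component of a tangent vector at $o$ along $e$ is *longitudinal*, and the remainder is *transversal*.

## 3 Algorithm

The inputs of RAGD are $x_0,v_0\in M$, a step-size $\alpha>0$, and parameters $\gamma_0>0$, $0\le\mu<1/\alpha$ and $\beta_t\ge0$. Define $s_t\in(0,1)$ and the other coefficients by
$$s_t^2=\alpha\bar\gamma_{t+1},\qquad \bar\gamma_{t+1}=(1-s_t)\gamma_t+s_t\mu,\qquad \gamma_{t+1}=\frac{\bar\gamma_{t+1}}{1+\beta_t},$$
$$\theta_t=\frac{s_t\gamma_t}{\gamma_t+s_t\mu},\qquad \zeta_t=\frac{(1-s_t)\gamma_t}{\bar\gamma_{t+1}}.$$
With the indexing of [Zhang and Sra, 2018], one iteration chooses $W_t\in\operatorname{Log}_{x_t}(v_t)$ and sets
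$$\begin{aligned}
y_t&=\operatorname{Exp}_{x_t}(\theta_tW_t),\\
x_{t+1}&=\operatorname{Exp}_{y_t}(-\alpha\operatorname{grad}f(y_t)),\\
v_{t+1}&=\operatorname{Exp}_{y_t}\Big(\zeta_t\operatorname{Log}_{y_t}(v_t)-\frac{\alpha}{s_t}\operatorname{grad}f(y_t)\Big).
\end{aligned}$$
An *orbit* is any sequence obtained this way, so our results do not depend on how ties are broken. A start is *at rest* if $v_0=x_0$.

**Definition.** Fix $f,\alpha,\gamma_0$. A nondegenerate critical point $x^*$ *captures* a compact set $\Sigma\subset M\times M$ if there are $\delta,C>0$ and a neighborhood $U$ of $\Sigma$ with the following two properties.

1. Whenever $\mu$ and all $\beta_t$ lie in $[0,\delta]$, every orbit starting in $U$ satisfies
$$\operatorname{dist}(x_t,x^*)\le C\Big(\sqrt\mu+\frac1{t+1}\Big)\qquad\text{for all }t.\tag{1}$$
2. This remains true if $\alpha$, $\gamma_0$ and $f$ (in the $C^2$ norm) change by at most $\delta$, and the gradient at step $t$ has an arbitrary error of norm at most $\delta s_t$. Here $x^*$ is replaced by the nearby critical point of the new objective.

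Orbits depend on $\alpha$ only through $\alpha f$, $\alpha\gamma_0$ and $\alpha\mu$. **In Theorem 1, Proposition 2 and all proofs we normalize $\alpha=1$.** An orbit is *exact* if $\mu=0$, $\beta_t\equiv0$ and nothing is perturbed.

## 4 Saddle Trapping Analysis

Let $x^*$ be a nondegenerate critical point, $A=\operatorname{Hess}f(x^*)$ and $E=T_{x^*}M$. Normal coordinates identify nearby points and their tangent vectors with elements of $E$. We magnify the position by $1/s_t$ and consider
$$Z_t=(P_t,W_t),\qquad P_t=\frac{x_t-x^*}{s_t}.$$
For a perturbed objective we keep the chart and subtract the perturbed critical point.

As $\varepsilon_t:=s_t+\beta_t+\mu/s_t$ tends to zero, an iteration approaches the *limit system*
$$D=W-A(P+W),\qquad P'=P+D,\qquad W'\in\Omega(D):=\operatorname{Log}_{x^*}(\operatorname{Exp}_{x^*}D).\tag{2}$$
In Euclidean space $\Omega$ is the identity, and (2) is the linear map $\mathcal L_A(P,W)=(P+D,D)$. This map is unstable at a strict saddle. On a compact manifold, $\Omega$ retains the global geometry however close $x_t$ is to $x^*$.

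A *trap of period $\ell$* is a nonempty compact set $\mathcal K\subset E\times E$ such that every $\ell$-step path of (2) starting in $\mathcal K$ ends in $\operatorname{int}\mathcal K$.

**Theorem 1.** *Let $\mathcal K$ be a trap of period $\ell$.*

*(a) There are $\varepsilon,C>0$ with the following property. Suppose $f$ is perturbed by at most $\varepsilon$ in $C^2$, and that for $t\ge T$ we have $\varepsilon_t\le\varepsilon$ and gradient errors at most $\varepsilon s_t$. If $Z_T\in\mathcal K$, then $Z_{T+j\ell}\in\operatorname{int}\mathcal K$ for all $j\ge1$, and $|P_t|\le C$ for all $t\ge T$.*

*(b) Suppose that, for infinitely many $t$, all exact orbits from a compact set $\Sigma$ have $Z_t\in\operatorname{int}\mathcal K$. Then a compact neighborhood of $\Sigma$ has the same property, and $x^*$ captures $\Sigma$.*

At $x^*=(o,\dots,o)$ in a product of spheres, $\Omega$ acts on each agent separately:
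$$\Omega(D_i)=\begin{cases}D_i,&|D_i|<1,\\ \text{any unit vector},&|D_i|=1,\\ D_i-2D_i/|D_i|,&1<|D_i|<3.\end{cases}\tag{3}$$
We say that agent $i$ *wraps* when $|D_i|\ge1$. The main technical step is to make these wraps stabilize the negative direction of $A$.

**Proposition 2.** *For every $b\in(0,1/2)$ there are $n_0$ and an invertible symmetric $n_0\times n_0$ matrix $A_0$, with one negative eigenvalue and $\|A_0\|\le2b$, such that the following holds for every $d\ge1$. If $A$ acts as $A_0$ on the longitudinal coordinates and as $bI$ on the transversal ones, then the limit system on $(S^d)^{n_0}$ has a trap.*

In the proof, a large group of agents slides down the negative direction and wraps at the same instant. This reverses its velocity, so it climbs back over the saddle and repeats the motion on the other side. The oscillation is unstable. We add a few *sensor* agents that are driven to the threshold in (3) just after each reversal. The number of sensors that wrap measures the velocity error of the group, and their wraps correct that error.

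It remains to lead the algorithm into the trap, which gives our main result.

**Theorem 3.** *Let $L,\gamma_0>0$ and $0<\alpha<1/L$. For every sufficiently large $n$ there is $c_1>0$ such that, for every $d\ge1$, the manifold $M=(S^d)^n$ carries*

- *a $C^\infty$, $L$-smooth function with a nondegenerate strict saddle $x^*$, and*
- *a compact set $V$ with nonempty interior and normalized volume at least $1-4ne^{-c_1d}$,*

*such that $x^*$ captures $\{(x,x):x\in V\}$.*

The proofs of these three statements are in the Appendix.

**Corollary 4.** *Let $L,\gamma_0,\alpha$ be as above, and let $p<1$. There are an $L$-smooth Morse polynomial $f$ on a product of spheres, a strict saddle $x^*$, and $\delta,C>0$ such that, whenever $\mu$ and all $\beta_t$ lie in $[0,\delta]$:*

1. *$f$ is geodesically $\mu$-convex near each local minimum;*
2. *from a uniformly random start at rest, with probability at least $p$,*
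$$\limsup_{t\to\infty}\operatorname{dist}(x_t,x^*)\le C\sqrt\mu.$$

*In particular, for $\mu=0$ RAGD converges to $x^*$ with probability at least $p$.*

*Proof.* Apply Theorem 3 with $L/2$ and large $d$. Morse functions are open and dense in $C^2$, and polynomials are dense, so we may perturb the objective to an $L$-smooth Morse polynomial. Its finitely many local minima have positive definite Hessians. Decrease $\delta$ accordingly. ∎

The next result limits how strong such examples can be.

**Proposition 5.** *Let $M$ be a flat torus with injectivity radius $\iota$, let $f$ be $L$-smooth, and fix $\alpha<1/L$ and $\gamma_0$.*

*(a) If $\mu=0$, the pairs $(x_0,v_0)$ from which RAGD can converge to a critical point with $\det(I-\alpha\operatorname{Hess}f)>1$ form a null set. In particular, on the circle RAGD avoids all strict saddles.*

*(b) For every strict saddle $x^*$ there is $\delta>0$ such that, if $\mu$ and all $\beta_t$ lie in $[0,\delta]$, almost every pair $(x_0,v_0)$ gives*
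$$\limsup_{t\to\infty}\operatorname{dist}(x_t,x^*)/s_t\ge\iota/4.$$

For $\beta_t\equiv0$ the coefficients are Nesterov's: $s_t\to\sqrt{\alpha\mu}$, and $s_t\sim2/t$ when $\mu=0$. Hence neither term of (1) can be improved in order on the torus $(S^1)^n$.

**Remark 6.** For $\mu>0$ we prove confinement, which is compatible with non-convergence to the saddle. Our results concern RAGD with the true geodesics of a compact manifold. They make no claim about the closed-form multiplicative update of Feng et al. They also leave intact the convex guarantees of Zhang and Sra, who assume that all iterates lie in a uniquely geodesic set.

## 5 An Example in Dimension Two

Theorem 3 needs many agents. If we may choose the metric, the first dimension not excluded by Proposition 5(a) suffices.

**Theorem 7.** *Let $0<\alpha<1/L$. The two-dimensional torus has a smooth metric, arbitrarily $C^1$-close to a flat one, and an $L$-smooth function with a nondegenerate strict saddle that captures a nonempty set for every sufficiently small $\gamma_0$.*

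*Proof.* **A periodic path.** Start with $\mathbb R^2/(2\mathbb Z)^2$ and $x^*=0$. For small $h,\epsilon>0$ let
$$A=\epsilon H_h,\qquad H_h=\begin{pmatrix}-h&1\\1&-1\end{pmatrix}.$$
Let $f$ be $\frac12\langle x,Ax\rangle$ times a fixed cutoff that equals $1$ near $0$ and is supported in $|x|<1/5$. It is $L$-smooth for small $\epsilon$. Put
$$W=(4I-2A)(4I-3A)^{-1}e_1,\qquad D=2e_1-W,\qquad P=-D/2.$$
Then $D=W-A(P+W)$ and $W=e_1+\frac\epsilon4(-h,1)+O(\epsilon^2)$. For $\epsilon$ small relative to $h$, the vector $W$ lies in $(-1,1)^2$ and is not parallel to $D$. Hence $\Omega(\pm D)=\mp W$, and (2) exchanges $(P,W)$ and $-(P,W)$.

**The metric.** We use a thin-tube perturbation, as in [Klingenberg and Takens, 1972]. Take Cartesian coordinates $(r,z)$ along and across $D$. Choose a smooth function $j(r)$ that equals $r$ near $[0,1/4]$, is positive on $(0,1/2]$, and is affine near $[1/2,\infty)$. The value $j(|D|)$ can be any real number. Set $k=j''/j$ on $[1/4,1/2]$ and $k=0$ elsewhere. With a cutoff $\chi$ equal to $1$ near $0$, use the metric
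$$\big(1+k(r)z^2\chi(z/\varrho)\big)\,dr^2+dz^2.$$
The axis remains a unit-speed geodesic, and its Jacobi equation is $j''=kj$. Thus $d\operatorname{Exp}_0(D)=\operatorname{diag}(1,j(|D|)/|D|)$. Make an independent change of the same kind along $-D$.

As $\varrho\to0$, the metric tends to the flat one in $C^1$. It is unchanged on a fixed neighborhood of the segments $[0,\pm W]$. Competing curves that leave this neighborhood are longer by a fixed amount, so $\operatorname{Log}_x(v)$ is still the flat logarithm for $(x,v)$ near $(0,\pm W)$. Therefore $\Omega$ is smooth near $\pm D$, and we can arrange
$$d\Omega(D)=\operatorname{diag}\Big(1,-1-\frac3{2\epsilon}\Big),\qquad d\Omega(-D)=\operatorname{diag}(1,0).$$

**Stability.** With $Q=P+W$, a linearized step is
$$W'=d\Omega\,(W-AQ),\qquad Q'=Q-AQ+W'.$$
After two steps the second component of $W$ vanishes, so it suffices to consider $Q=(p,q)$ and $W=(w,0)$. First take $A=\epsilon H_0$ in the frame of $D$. The two-step matrix on $(p,w,q)$ is
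$$\begin{pmatrix}1-3\epsilon&2&-2\epsilon\\-\frac32\epsilon&1&-\frac12\epsilon\\ \frac32+\frac12\epsilon&-\epsilon&-\frac12-\frac12\epsilon\end{pmatrix}+O(\epsilon^2).$$
Its characteristic polynomial is
$$\Pi(z)=(z-1)^2\big(z+\tfrac12\big)+\epsilon\big(\tfrac72z^2+\tfrac72z-1\big)+O(\epsilon^2).$$
One root is $-\frac12+\frac56\epsilon+O(\epsilon^2)$. The other roots $z_1,z_2$ are near $1$, and
$$z_1z_2=1-\epsilon/3+O(\epsilon^2)<1,\qquad \Pi(1)=6\epsilon+O(\epsilon^2)>0.$$
Hence all three roots lie in the open unit disc.

For any matrix $H$ near $H_0$ there is still a double root $1$ at $\epsilon=0$. So $(z_1z_2-1)/\epsilon$ and $\Pi(1)/\epsilon$ are continuous in $(\epsilon,H)$, and the inequalities persist. In the frame of $D$ our matrix is $H_0+O(h+\epsilon)$. The periodic path is therefore attracting, and a small ellipsoid around $(P,W)$ is a trap of period two.

Finally, exact orbits have $\varepsilon_t=s_t\le\sqrt{\gamma_0}$. For small $\gamma_0$, apply Theorem 1(a) with $T=0$ to $(x_0,v_0)=(s_0P,s_0P+W)$, and then Theorem 1(b). ∎

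## 6 Conclusion

For small $\mu$, the behavior of RAGD near a saddle depends on the cut locus as well as the Hessian. On products of spheres this can turn almost sure avoidance into convergence with probability close to one when $\mu=0$. No bound on $\alpha L$ that is uniform in the number of agents, and no $C^2$-genericity assumption on $f$, prevents this. We have not optimized the number of agents, and we do not know whether a single round sphere of dimension at least two admits such an example.

## 7 Appendix

### 7.1 Parameters of RAGD

**Lemma 8.** *Let $\alpha=1$.*

1. *$s_t\le\sqrt\mu+2/(t+2)$.*
2. *If $\mu$ and all $\beta_t$ are at most $\delta\le s_0^2$, then $\mu/s_t\le2\sqrt\delta$ for all $t$.*
3. *The quantities $\zeta_t$, $\theta_t/s_t$ and $s_{t+1}/s_t$ tend to $1$ as $\varepsilon_t+\varepsilon_{t+1}\to0$.*

*Proof.* The number $s_t$ is the positive root of
$$\varphi_t(s)=s^2-\mu-(1-s)(\gamma_t-\mu).$$

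(1) Put $u_t=\sqrt\mu+2/(t+2)$. There is nothing to prove if $u_t\ge1$. Otherwise $t\ge1$, and $\gamma_t\le u_{t-1}^2$ by induction. Since
$$\frac{u_t^2-\mu}{u_{t-1}^2-\mu}\ge\Big(\frac{t+1}{t+2}\Big)^2\ge1-u_t,$$
we get $\varphi_t(u_t)\ge0$.

(2) Assume $\mu>0$, and put $l=\mu/(2\sqrt\delta)\le\sqrt\delta/2\le s_0$. If $s_{t-1}\ge l$, then
$$\varphi_t(l)\le l^2\Big(1-2\sqrt\delta-\frac{1-l}{1+\delta}\Big)\le0,$$
so $s_t\ge l$.

(3) We have $\zeta_t=1-\mu/s_t\le\theta_t/s_t\le1$ and $\zeta_{t+1}s_{t+1}^2=(1-s_{t+1})s_t^2/(1+\beta_t)$. ∎

### 7.2 Proof of Theorem 1

(a) Consider a sequence of single iterations that satisfy the hypotheses with $\varepsilon\to0$, and whose scaled states tend to $(P,W)$. Write $\tilde x^*$ for the perturbed critical point. In the chart, $y_t=x_t+\theta_tW_t+O(\theta_t^2)$. By Lemma 8,
$$(y_t-\tilde x^*)/s_t\to P+W.$$
The objectives converge in $C^2$, so the gradient used, divided by $s_t$, tends to $A(P+W)$. Hence $P_{t+1}\to P+D$.

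The vector $\operatorname{Log}_{y_t}(v_t)$ is $1-\theta_t$ times the parallel transport of $W_t$, so it tends to $W$. Therefore $v_{t+1}\to\operatorname{Exp}_{x^*}D$. The vectors $W_{t+1}$ are bounded, and their limit points lie in $\Omega(D)$ because $\operatorname{Log}$ has a closed graph.

It follows that any sequence of $\ell$-step orbit segments starting in $\mathcal K$, with $\varepsilon\to0$, has a subsequence converging to a path of (2). Such paths are uniformly bounded and end in $\operatorname{int}\mathcal K$. The same must then hold for all orbit segments when $\varepsilon$ is small. Induction proves (a).

(b) Choose one of the given times $T$ with $2/(T+2)<\varepsilon/2$. Take any sequence of perturbed orbits with $\delta\to0$ and initial points approaching $\Sigma$. By compactness and the closed graph property, a subsequence of $(x_t,v_t,W_t)_{t\le T}$ converges to an exact orbit from $\Sigma$. That orbit has $Z_T\in\operatorname{int}\mathcal K$.

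Thus $Z_T\in\mathcal K$ for all sufficiently small perturbations and all starts near $\Sigma$. For small $\delta$, Lemma 8 gives $\varepsilon_t\le\varepsilon$ for $t\ge T$, so (a) applies. This proves the first assertion and, with Lemma 8(1), the bound (1) for $t\ge T$. Increasing $C$ covers $t<T$. ∎

### 7.3 Proof of Proposition 2

We use two identities for the scalar map $\mathcal L_\lambda$, both checked by substitution.

- If $\lambda=\sin^2\omega$ with $0<\omega<\pi/2$, it multiplies $W+iP\tan\omega$ by $z_\lambda=e^{i\omega}\cos\omega$. Note that $|z_\lambda|=\sqrt{1-\lambda}$.
- If $\lambda=-\kappa^2/(1-\kappa^2)$ with $0<\kappa<1$, it multiplies $W\pm\kappa P$ by $(1\mp\kappa)^{-1}$.

Let $\psi_\lambda(t)$ be the second component of $\mathcal L_\lambda^t(0,1)$. It is a polynomial in $\lambda$, so it can be evaluated at matrices. For $0<\lambda<1$,
$$\psi_\lambda(t)=\operatorname{Re}z_\lambda^t,\qquad \psi_\lambda(0)=1,\qquad\psi_\lambda(1)=1-\lambda.$$

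**Step 1: a planar feedback law.** Choose a continuous piecewise affine function $\mathcal N$ that equals $0$ on $(-\infty,0]$, equals $5$ on $[3,\infty)$, and is strictly increasing in between. Require $\mathcal N(1)=2$ and $\mathcal N(2)=4$, with slope $34/9$ near $1$ and slope $1$ near $2$. Set
$$R=\frac14\begin{pmatrix}5&3\\3&5\end{pmatrix},\qquad \Gamma(q,w)=-R\begin{pmatrix}q\\w-\mathcal N(w)\end{pmatrix}.$$
The map $\Gamma$ exchanges $(2,2)$ and $(-1,1)$. Near $(2,2)$, its square is affine with linear part
$$R\operatorname{diag}(1,-25/9)\,R\operatorname{diag}(1,0)=\begin{pmatrix}0&0\\-5/3&0\end{pmatrix}.$$
Hence $\Gamma^4\equiv(2,2)$ on a closed disc $\mathcal D$ centered at $(2,2)$.

Since $\Gamma$ is Lipschitz, we can fix a large integer $K$ such that $c=5/(2K)$ satisfies $5c<1-\sqrt{1-b}$ and
$$X_0\in\mathcal D,\quad |X_{j+1}-\Gamma(X_j)|\le5c\ \ (0\le j<4)\quad\Longrightarrow\quad X_4\in\operatorname{int}\mathcal D.\tag{4}$$
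Define thresholds $0<\vartheta_1<\dots<\vartheta_K=3$ by $\mathcal N(\vartheta_i)=2ci$.

**Step 2: the sensors.**

**Lemma 9.** *There are a symmetric matrix $B$ with $0\prec B\preceq bI$ and a vector $g$, indexed by the sensors $1,\dots,K$ and finitely many further indices, such that:*

1. *for $i\le K$, we have $g_i=c$, $(2Bg-g)_i=1$, and $|2(\psi_B(t)g)_i+\psi_b(t-1)|\le c$ for $t\ge2$;*
2. *for $i>K$ and $t\ge0$, we have $|(\psi_B(t)g)_i|\le c$;*
3. *for all $i$ and $t\ge0$, we have $\sum_{k\le K}|(\psi_B(t)-\psi_b(t)I)_{ik}|\le c$.*

*Proof.* We first show that the sequences $\psi_\lambda$, $0<\lambda<b$, span a dense subspace of the real sequences tending to zero, in the supremum norm. Suppose a real summable sequence $(a_t)$ annihilates them, and let $F(z)=\sum a_tz^t$. The function $\operatorname{Re}F(e^{i\omega}\cos\omega)$ is real analytic on $(0,\pi)$ and vanishes on an interval. So $\operatorname{Re}F$ vanishes on the circle $|z-\frac12|=\frac12$, and inside it by the maximum principle. Thus $F$ is an imaginary constant, and every $a_t$ is zero. Density follows from the Hahn–Banach theorem.

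Consequently some finite sum $\sigma=\sum_{j=1}^pc_j\psi_{b_j}$, with $0<b_j<b$, satisfies
$$\sigma(0)=c,\qquad\sigma(1)=\frac{c-1}2,\qquad|2\sigma(t)+\psi_b(t-1)|\le c\quad(t\ge2).$$
The two equalities are obtained by correcting a close approximation with a small combination of $\psi_{b/2}$ and $\psi_{b/3}$.

For a large integer $\rho$, choose $h_1,\dots,h_p\in\mathbb R^p$ with
$$\langle h_j,h_k\rangle=\rho\delta_{jk}-Kc_jc_k.$$
Replace each coordinate by $\rho^2$ copies of itself divided by $\rho$. This preserves inner products and makes every entry at most $\rho^{-1/2}$ in absolute value. The vectors $g^{(j)}=(c_j\mathbf 1_K,h_j)$ are orthogonal, with squared norm $\rho$. Put
$$g=\sum_jg^{(j)},\qquad B=bI+\frac1\rho\sum_j(b_j-b)\,g^{(j)}g^{(j)\top}.$$
Then $\psi_B(t)g=\sum_j\psi_{b_j}(t)g^{(j)}$. Its sensor entries equal $\sigma(t)$, which gives (1). Its other entries are $O(\rho^{-1/2})$, and the entries of $\psi_B(t)-\psi_b(t)I$ are $O(1/\rho)$, uniformly in $t$. This gives (2) and (3) for large $\rho$. ∎

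Call the indices of $B$ *light agents*. From now on $b,c,B,g$ are fixed, and an integer $m$ tends to infinity. All estimates are uniform in $d$.

**Step 3: the reference oscillation.** Put
$$N=m^2,\qquad\kappa=\frac{\ln2}m,\qquad a=\frac{\kappa^2}{1-\kappa^2},\qquad\Lambda_\pm=(1\mp\kappa)^{-m}\to2^{\pm1}.$$
Define $\bar q,\bar w$ by
$$\bar w(t)\pm\bar q(t)=\frac{2(1\mp\kappa)^{-t}}{1+\Lambda_\pm}.$$
This is an orbit of $\mathcal L_{-a}$ in the coordinates $(\kappa P,W)$. In these coordinates, one step tends to $I$, $m$ steps tend to $R$, and the intermediate powers are bounded. Also,
$$\bar q(m)=-\bar q(0),\qquad\bar w(m)=2-\bar w(0).\tag{5}$$
Direct computation gives
$$1-\bar w(0)=\frac{\Lambda_+\Lambda_--1}{(1+\Lambda_+)(1+\Lambda_-)}\sim\frac{2\ln2}9\kappa,\qquad\bar w(m)-\bar w(m-1)=\kappa\bar q(m)\sim\frac\kappa3.$$
Both $\frac{2\ln2}9$ and $\frac13-\frac{2\ln2}9$ exceed $\frac1{10}$. Since $\bar w$ is positive and convex, for large $m$ we obtain
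$$0<\bar w(t)\le1-\frac\kappa{10}\quad(0\le t<m),\qquad1+\frac\kappa{10}\le\bar w(m)\le1+\kappa.\tag{6}$$

**Step 4: the Hessian.** Add $N$ *heavy agents*. For a vector $\hat g$ near $g$, put $\nu=N/(N+|\hat g|^2)$ and
$$\Phi_m(\hat g)=2B\hat g-\nu\,(2-\bar w(1))\,\hat g.$$
The maps $\Phi_m$ converge locally in $C^1$ to the invertible linear map $2B-I$. By the inverse function theorem and Lemma 9(1), we can choose $\hat g\to g$ so that
$$\Phi_m(\hat g)_i=1-c\vartheta_i/N\qquad(i\le K).\tag{7}$$

Write a longitudinal vector as $x=(x_H,x_L)$, with heavy and light parts, and let $\bar x$ be the mean of $x_H$. Use the coordinates
$$x^\circ=x_H-\bar x\mathbf 1,\qquad r(x)=x_L-\bar x\hat g,\qquad u(x)=\frac{N\bar x+\langle\hat g,x_L\rangle}{N+|\hat g|^2}.$$
They are inverted by
$$\bar x=u-\frac\nu N\langle\hat g,r\rangle,\qquad x_L=u\hat g+\Big(I+\frac{\hat g\hat g^\top}N\Big)^{-1}r.\tag{8}$$
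Define the symmetric matrix $A_0$ by
$$\langle x,A_0x\rangle=b|x^\circ|^2+\langle r,Br\rangle-a(N+|\hat g|^2)u^2.$$
Differentiating shows that $A_0$ acts on $x^\circ$, $r$ and $u$ separately, by
$$bI,\qquad\hat B=\Big(I+\frac{\hat g\hat g^\top}N\Big)B,\qquad-a.$$
For large $m$ it is therefore invertible, has one negative eigenvalue, and has norm at most $2b$.

Since $\hat B\to B$, the powers of $\mathcal L_{\hat B}$ and $\mathcal L_b$ are bounded by $Ce^{-t/C}$, with $C$ independent of $m$. In particular, $\psi_{\hat B}(t)\to\psi_B(t)$ uniformly in $t$.

**Step 5: the trap.** Describe a state by the affine coordinates
$$X=(q,w)=N\big(\kappa u(P)-\nu\bar q(0),\ u(W)-\nu\bar w(0)\big),$$
$$Y=\big(r(P),\ r(W)+2\hat g,\ P^\circ,\ W^\circ,\ P^\perp,\ W^\perp\big).$$
Here $u$, $r$ and $\circ$ are applied to longitudinal parts, and $\perp$ denotes transversal parts.

**Claim.** *Let $X$ range over a fixed bounded set, and let $|Y|\le N^{-2}$. Follow any path of (2) for $m$ steps and change the sign of the resulting state. For large $m$, its coordinates satisfy $|X'-\Gamma(X)|\le5c$ and $|Y'|<N^{-2}$.*

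*The first step.* We have
$$u(D)=\nu\bar w(1)+\frac{w+o(1)}N,\qquad r(D)=-2(I-\hat B)\hat g+O(N^{-2}).$$
By (8), the longitudinal light part of $D$ is $\Phi_m(\hat g)+(w\hat g+o(1))/N$. Transversal parts are $O(N^{-2})$. So (7) gives, for each sensor,
$$D_i=\Big(1+\frac{c(w-\vartheta_i)}N\Big)e+o(1/N).$$
Other light agents have $|D_i|\le3c+o(1)$, and heavy agents have $D_i=\bar w(1)e+O(1/N)$. Neither kind wraps, by (6) and $1/N=o(\kappa)$.

Let $W_i^+$ be the new velocity of sensor $i$, and let $J_i=W_i^+-D_i$ be its jump. Put $J_i=0$ for the other light agents. Since $|W_i^+|\le1$, the longitudinal part $J_i^\parallel$ lies within $o(1)$ of $[-2,0]$. By (3), it is $0$ if $w<\vartheta_i-o(1)$, and $-2+o(1)$ if $w>\vartheta_i+o(1)$. At most one sensor falls in neither case. By the choice of thresholds, the jumps change $Nu(W)$ by
$$\nu\sum_{i\le K}\hat g_iJ_i^\parallel=-\mathcal N(w)+\mathrm{err},\qquad|\mathrm{err}|\le2c+o(1).\tag{9}$$

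*Steps $2\le t\le m$.* Suppose inductively that no agent has wrapped since the first step. By linearity, uniformly in $t$,
$$u(D)=\bar w(t)+O(1/N),\qquad r(D)=-2\psi_B(t)g+\psi_B(t-1)J^\parallel+o(1).$$
The transversal part for a light agent is $\psi_b(t-1)J_i^\perp+o(1)$. For a sensor, use (8), Lemma 9(1) and (3), and $J_i=W_i^+-e+o(1)$. They give
$$|D_i-\psi_b(t-1)W_i^+|\le c+c+2c+o(1).$$
Hence $|D_i|\le\sqrt{1-b}+4c+o(1)<1$. For any other light agent, Lemma 9(2) and (3) give $|D_i|\le5c+o(1)<1$.

Every heavy agent has $D_i=\bar w(t)e+O(1/N)$. By (6), none wraps before step $m$, and all wrap at step $m$. This completes the induction.

*The reversal.* Just before the heavy agents wrap, the $r$, $\circ$ and transversal components of the state are exponentially small in $m$. Each heavy agent therefore jumps by $-2e$, up to an exponentially small error. This changes $u(W)$ by $-2\nu$ and $r(W)$ by $2\hat g$, again up to exponentially small errors, because $N=m^2$.

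After the sign change, $Y'$ is exponentially small. By (5), the reference state returns to itself. By (9), the deviation from it is
$$X'=-R\,(q,\ w-\mathcal N(w)+\mathrm{err})^\top+o(1).$$
Since $\|R\|=2$, the Claim follows.

The system (2)–(3) commutes with the sign change. Apply the Claim four times, so that the sign changes cancel. By (4),
$$\mathcal K=\{X\in\mathcal D,\ |Y|\le N^{-2}\}$$
is a trap of period $4m$ for large $m$. ∎

We record two properties of this trap. It depends on the transversal coordinates only through their Euclidean norm. Its center is longitudinal and has $|W_i|<1$ for every agent, since there $W_i=(\bar w(0)+O(1/N))e$ for heavy agents and $W_i=(-g_i+o(1))e$ for light ones.

### 7.4 Proof of Theorem 3

All agents will first move toward their poles. The last $n-n_0$ of them serve as a clock, which triggers two small pushes that put the first $n_0$ into the trap.

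**Lemma 10.** *Let $0<b<\min\{1/2,\gamma_0/2\}$. Consider the exact orbit on $\mathbb R$ for $bx^2/2$, with $v_0=x_0$ and $|x_0|\le1/2$. Then $|x_t|,|y_t|,|v_t|<3/4$ and $|v_t-x_t|<1$ for all $t$, and $Z_t\to0$ uniformly in $x_0$. For $b$ outside a countable set and $x_0\ne0$, the numbers $y_t^2$ are nonzero and pairwise distinct.*

*Proof.* Here $\gamma_{t+1}=s_t^2=(1-s_t)\gamma_t$, and
$$y_t=(1-s_t)x_t+s_tv_t,\qquad x_{t+1}=(1-b)y_t=(1-s_t)x_t+s_tv_{t+1}.$$
The usual potential $\mathcal V_t=bx_t^2/\gamma_t+v_t^2$ (cf. [Nesterov, 2004]) satisfies
$$s_t^2(\mathcal V_t-\mathcal V_{t+1})\ge b\big(y_t-(1-s_t)x_t\big)^2+b^2(1-b)y_t^2\ge0.$$
Thus $v_t^2\le\mathcal V_t\le\frac32x_0^2$. The same bound holds for $x_t^2$ and $y_t^2$ by convexity.

Put $\Delta_t=x_t-x_{t-1}$ and $\Delta_0=0$. For $t\ge1$,
$$v_t-x_t=\frac{1-s_{t-1}}{s_{t-1}}\Delta_t,\qquad y_t=x_t+\eta_t\Delta_t,\qquad\eta_t=\frac{s_t(1-s_{t-1})}{s_{t-1}}\in(0,1).$$
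With $\eta_0=0$, we have $(x_{t+1},\Delta_{t+1})=\mathcal L_b(x_t,\eta_t\Delta_t)$. The first scalar identity of Section 7.3 gives
$$\Delta_t^2+\frac b{1-b}x_t^2\le b(1-b)^{t-1}x_0^2.$$
This yields $Z_t\to0$, because $s_{t+1}/s_t\to1$. It also gives $(v_t-x_t)^2\le x_0^2$ when $\gamma_t\ge b$. When $\gamma_t<b$, the Cauchy–Schwarz inequality gives
$$(v_t-x_t)^2\le(1+\gamma_t/b)\mathcal V_t\le3x_0^2<1.$$
Finally, $y_t/x_0$ is a polynomial in $b$ of degree exactly $t$, which implies the last assertion. ∎

**The objective near the saddle.** Let $h$ be a fixed smooth function of $\langle x,o\rangle$ that equals $\frac12\operatorname{dist}(x,o)^2$ for $\operatorname{dist}(x,o)\le3/4$. Let $\chi$ be a fixed cutoff that equals $1$ near $0$ and vanishes on $[1,\infty)$. Given $b$, take $n_0,A_0,\mathcal K$ from Proposition 2. Put $\xi=(\langle x_i,e\rangle)_{i\le n_0}$ and
$$f_0=b\sum_{i\le n_0}h(x_i)+\tfrac12\chi(|\xi|^2)\langle\xi,(A_0-bI)\xi\rangle.$$
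This function has a critical point at $(o,\dots,o)$, with the Hessian required in Proposition 2.

The first two $\xi$-derivatives of the last term are $O(b)$. The Hessians of the $\xi_i$ have norm at most $\pi$ and act on different factors. Hence $f_0$ and $bh$ are $C_0b$-smooth for an absolute constant $C_0$. Fix $b\le L/(2C_0)$ satisfying all the conditions of Lemma 10.

**Two pushes.** Work first with $d=3$. Near the center of $\mathcal K$, choose a longitudinal state $(P^\star,W^\star)\in\operatorname{int}\mathcal K$ such that every $|W_i^\star|<1$ and no entry of $k_0=P^\star-W^\star$ is an odd integer. Then $\Omega(k_0)$ is a single longitudinal vector $W^{(1)}$. Put
$$k_1=W^\star-W^{(1)}+A_0(k_0+W^{(1)}).$$
If $k_0$ and $k_1$ are added to $D$ in two consecutive steps of (2), the only path from the origin is
$$(0,0)\to(k_0,W^{(1)})\to(P^\star,W^\star).$$

Start the first $n_0$ agents at rest, with $\xi=0$ and $\operatorname{dist}(x_i,o)\le1/2$. Under $f_0$, each follows the orbit of Lemma 10 on a great circle through $o$ orthogonal to $e$. So $Z_t\to0$ uniformly. At the two times $T+j$, $j=0,1$, replace $f_0$ by $f_0-s_{T+j}\langle k_j,\xi\rangle$. The limit computation of Section 7.2 shows that $Z_{T+2}\to(P^\star,W^\star)$ as $T\to\infty$, uniformly over these orbits.

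Fix $T$ so large that $Z_{T+2}\in\mathcal K$, Theorem 1(a) applies from time $T+2$, and
$$\pi s_T(\|k_0\|_\infty+\|k_1\|_\infty)\le L/4.$$

**The clock.** Let $\tau_t=y_t^2/2$ for the orbit of Lemma 10 with $x_0=1/2$. These numbers are positive, distinct and tend to zero. Choose smooth functions $\chi_j:\mathbb R\to[0,1]$, $j=0,1$, equal to $1$ near $\tau_{T+j}$ and to $0$ near zero and near all other $\tau_t$. Define
$$\bar h=\frac1{n-n_0}\sum_{i>n_0}h(x_i),\qquad f=f_0+b\sum_{i>n_0}h(x_i)-\sum_{j=0}^1s_{T+j}\,\chi_j(\bar h)\langle k_j,\xi\rangle.$$
The first two terms together are $L/2$-smooth. The gradient and Hessian of $\bar h$ tend to zero as $n\to\infty$, uniformly in $d$. So the last sum is $(L/4+o(1))$-smooth, and $f$ is $L$-smooth for all large $n$ and all $d$. The last sum vanishes near $x^*=(o,\dots,o)$, which is therefore a nondegenerate strict saddle.

For $\varrho\ge0$, let $V_d(\varrho)$ be the set defined by
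$$|\xi_i|\le\varrho,\quad\operatorname{dist}(x_i,o)\le\tfrac12+\varrho\quad(i\le n_0),\qquad\big|\operatorname{dist}(x_i,o)-\tfrac12\big|\le\varrho\quad(i>n_0).$$
Consider an exact orbit from rest in $V_3(0)$. Since $\chi_j'(\tau_t)=0$, induction shows that the clock agents follow Lemma 10 and that $\bar h(y_t)=\tau_t$ for all $t$. The first $n_0$ agents thus see $f_0$ with exactly the two pushes above.

The product $\mathcal K'$ of $\mathcal K$ with the ellipsoids
$$|W_i|^2+\frac b{1-b}|P_i|^2\le\frac14\qquad(i>n_0)$$
is a trap for the full system, because these ellipsoids contract without wrapping. All our orbits lie in $\operatorname{int}\mathcal K'$ at the times $T+2+4mj$ for large $j$. By Theorem 1(b), there is $\varrho>0$ such that, for infinitely many $t$, all exact orbits from rest in $V_3(\varrho)$ lie in $\operatorname{int}\mathcal K'$.

**All dimensions.** The objective depends on each $x_i$ only through its components along $o$ and $e$. For $d\le3$, an orbit in $(S^d)^n$ is therefore also an orbit in $(S^3)^n$.

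For $d>3$, move each initial point into $S^3$ by an orthogonal map fixing $o$ and $e$. An iteration preserves $S^3$ as long as $W_{t,i}$ is tangent to it. This can fail only when $v_{t,i}=-x_{t,i}$. In that case, a further orthogonal map fixing $o$, $e$ and $x_{t,i}$ makes $W_{t,i}$ tangent to $S^3$. These maps preserve $f$, $V_d(\varrho)$ and $\mathcal K'$.

Hence, in every dimension, the rest states over $V=V_d(\varrho)$ satisfy the hypothesis of Theorem 1(b), and $x^*$ captures them.

**The volume.** The set $V$ has nonempty interior. It contains every point whose $2n$ components along $o$ and $e$ are smaller in absolute value than a constant independent of $d$. For a uniform point $z$ of the unit sphere in $\mathbb R^{d+1}$,
$$\Pr(|z_1|>\tau)\le2e^{-(d+1)\tau^2/2}$$
[Ball, 1997]. A union bound gives normalized volume at least $1-4ne^{-c_1d}$. ∎

### 7.5 Proof of Proposition 5

Let $k=\dim M$. Off the cut locus, an iteration is the composition of two maps:
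$$(x,v)\mapsto(y,v),\quad\text{where }\operatorname{Log}_v(y)=(1-\theta_t)\operatorname{Log}_v(x),$$
$$(y,v)\mapsto\big(y-\nabla f(y),\ y+\zeta_t\operatorname{Log}_y(v)-\nabla f(y)/s_t\big).$$
Its Jacobian is $(1-\theta_t)^k\zeta_t^k\det(I-\nabla^2f(y))>0$. So null sets have null preimages, and almost every orbit never meets the cut locus.

(a) The first map is injective. For $\mu=0$ we have $\zeta_t=1$, and the second map is injective because $L<1$. Hence the Jacobian $\mathcal J_t$ of the time-$t$ map satisfies
$$\int\mathcal J_t\le\operatorname{vol}(M\times M).$$
Since $\theta_t=s_t\to0$, we have $\mathcal J_t\to\infty$ along every orbit converging to a critical point with $\det(I-\nabla^2f)>1$. By Fatou's lemma, these orbits start in a null set.

(b) By Lemma 8, we can make $\varepsilon_t$ as small as we wish for $t\ge T$ by taking $\delta$ small and $T$ large. Consider the orbits with $\operatorname{dist}(x_t,x^*)\le\iota s_t/4$ for all $t\ge T$.

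The displacement $\Delta=\theta_tW_t-\nabla f(y_t)$ is $O(s_t)$. Its norm therefore equals $\operatorname{dist}(x_t,x_{t+1})$, which is at most $3\iota s_t/4$. The identity $\zeta_t(1-\theta_t)=(1-s_t)\theta_t/s_t$ gives
$$v_{t+1}=x_{t+1}+\frac{1-s_t}{s_t}\Delta.$$
The last vector is shorter than $\iota$, so it equals $W_{t+1}$. Thus $(p,w)=(x_t-x^*,\theta_tW_t)$ stays in a small ball and evolves by
$$(p,w)\mapsto\Big(p+\Delta,\ \frac{\theta_{t+1}(1-s_t)}{s_t}\Delta\Big),\qquad\Delta=w-\nabla f(x^*+p+w).$$
On this ball, these maps are uniformly $C^1$-close to $\mathcal L_A$, which has an eigenvalue greater than one.

Choose adapted norms on the unstable and center-stable spaces of $\mathcal L_A$. All matrices close to $\mathcal L_A$ preserve the cone $|z^u|>|z^{cs}|$ and uniformly expand $|z^u|$ on it. The difference of two of our orbits is bounded, so it cannot lie in this cone. Their states at time $T$ therefore lie on a Lipschitz graph of positive codimension, which is a null set. Taking preimages and the union over $T$ completes the proof. ∎
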